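# MODAL-WINDOW CLASSIFIER: A RATE-OPTIMAL DISCRIMINANT ANALYSIS FOR HIGH-DIMENSIONAL POPULATIONS WITH SEPARATED PEAKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The high-dimensional theory of componentwise mode-based classifiers has been limited to consistency, for location-shifted populations whose modes differ by a fixed amount in a fixed proportion of the components. This paper derives the optimal rate of convergence without location-shift or moment assumptions. The marginal densities are bounded and possibly multimodal, and in $s$ of the $p$ components a peak of order $\alpha$ is displaced by at least $\Delta$. For independent components, small $\Delta$ and two training samples of size comparable to $n$, we show that the minimax misclassification probability has exponent
$$\min\{s\Delta^{\gamma},\ p^{-1}s^2n^{1+1/\gamma}\Delta^{2\gamma+1}\exp(n\Delta^\gamma)\},\qquad \gamma=2\alpha+1,$$
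up to a constant factor in $\Delta$. A new modal-window classifier attains this exponent, and a version without tuning parameters attains it with a logarithmic prefactor. The resulting separation boundary persists under weak dependence. For quadratic peaks and $s=p\ge n$ it is $n^{-1/5}(n/p)^{1/11}$, which can be far below the accuracy with which a mode can be estimated. We also give conditions under which the existing unimodal classifier is rate-optimal, and an example in which it fails while the new classifier succeeds.

*Key words and phrases:* classification boundary, componentwise modal distance, minimax rate, multimodality, unimodal classifier.

## 1. Introduction

This work is concerned with assigning a $p$-dimensional observation to one of two populations when $p$ is large and the populations differ in their marginal modes. Componentwise classifiers suit such problems because they estimate only univariate quantities. Hall et al. (2009) built one from medians, Hennig and Viroli (2016) from quantiles, and Xiong et al. (2025) from modes.

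Theorem 3 of Xiong et al. (2025) states that the error of their unimodal classifier vanishes as the dimension and both sample sizes diverge. It assumes that one population is a translate of the other, that the components are uniformly integrable and have unique modes, and that a fixed proportion of the modes differ by a fixed amount. It gives no rate. In their Section 7 the authors ask for the rate of convergence in high dimensions, and whether mode-based classifiers can be optimal.

Neighboring results do not answer this question. Hall and Pham (2010) and Ingster et al. (2009) found optimal boundaries for location differences under moment conditions, but a mode can move while almost all of the distribution stays in place. Roy et al. (2022) obtained consistency at fixed sample sizes without moments or location shifts, provided that the average marginal discrepancy stays away from zero; see also Ray Choudhury et al. (2023). Gerber et al. (2023) derived optimal error bounds for labeling an identically distributed batch under total variation separation. For a single density whose peak behaves like $-|x-\delta|^\alpha$, Donoho and Liu (1991) ($\alpha=2$) and Arias-Castro et al. (2022) showed that the optimal rate for estimating $\delta$ is $n^{-1/\gamma}$, where $\gamma=2\alpha+1$. To our knowledge, no minimax result is available for classification under separation of modes.

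Our contributions are the following.

1. For bounded marginal densities with $s$ peaks of order $\alpha$ separated by a small $\Delta$, independent components and comparable sample sizes, we determine the minimax error exponent up to a constant factor in $\Delta$. The bounds hold for all $1\le s\le p$ and all $n\ge3$.

2. We introduce the modal-window classifier, which attains this exponent. It needs no location shift, moments or unimodality. Its tuning parameters can be removed at the price of a factor $\log^3(np)$ in the error.

3. We obtain the separation boundary, and show that it is unchanged when the maximal correlations between components have bounded row sums.

4. For the unimodal classifier of Xiong et al. (2025), with a Gaussian kernel and a suitable common bandwidth, we prove consistency and an exponential bound for densities with uniformly regular global modes, again without location shifts or moments. For independent components the bound is optimal when $s\asymp p$ and $n\Delta^\gamma$ is large.

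Section 2 defines the classifiers and Section 3 discusses their tuning. Section 4 states the theorems, Section 5 gives two examples, and Section 6 concludes. The theorems are proved in the Supplementary Materials at the end of the paper.

## 2. Mode-based Classifiers

### 2.1 The unimodal classifier

Let $X_1,\ldots,X_m$ and $Y_1,\ldots,Y_n$ be independent samples from populations $\mathcal C_1$ and $\mathcal C_2$ on $\mathbb R^p$, labeled so that $n\le m$. Denote by $f_{rj}$ the $j$th marginal density of $\mathcal C_r$. The new observation $Z$ is independent of both samples, and $P_r$, $E_r$ refer to the case where it comes from $\mathcal C_r$. The risk of a classifier $\mathcal M$ is
$$R(\mathcal M)=P_1\{\mathcal M(Z)=2\}+P_2\{\mathcal M(Z)=1\}.$$
Guessing has risk one.

Let $\varphi$ be the standard normal density and $\varphi_\sigma=\sigma^{-1}\varphi(\cdot/\sigma)$. Let $\hat\delta_{rj}$ be the smallest maximizer of the kernel estimate of $f_{rj}$ with kernel $\varphi_\sigma$. The unimodal classifier $\mathcal M_{\rm uni}$ of Xiong et al. (2025), with common bandwidth $\sigma$, chooses $\mathcal C_1$ if and only if
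$$\sum_{j=1}^p\left\{\varphi\Big(\frac{Z_j-\hat\delta_{1j}}{\sigma}\Big)-\varphi\Big(\frac{Z_j-\hat\delta_{2j}}{\sigma}\Big)\right\}>0.\tag{2.1}$$

### 2.2 The modal-window classifier

When two modes are closer than their estimation error, the estimates indicate only a region in which the densities differ. We therefore use the estimated modes to place a window, and compare the two samples on a finer grid inside it.

Let $n\ge3$ and $N=\lfloor n/3\rfloor$, and take three disjoint blocks of $N$ observations from each sample. Choose positive numbers $\sigma,\tau,W,h$, an integer $\ell\ge1$, and one of the two scores
$$\psi(x)=\max\{-1,\min(1,x/\ell)\}\quad\text{(clipped)},\qquad \psi(x)=\operatorname{sign}(x)\,1\{|x|\ge\ell\}\quad\text{(thresholded)}.$$
The intervals $[kh,(k+1)h)$, $k\in\mathbb Z$, are called cells. Each component $j$ is treated in three steps.

1. (Window) From the first block of sample $r$, compute the kernel estimate of $f_{rj}$ with kernel $\varphi_\sigma$. Let $\tilde\delta_{rj}$ be its smallest maximizer on the closed interval of radius $\tau$ around the $j$th component of the first observation of that block. Let $\mathcal W_j$ be the set of cells that contain a point within distance $W$ of $\tilde\delta_{1j}$ or $\tilde\delta_{2j}$.

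2. (Comparison) For a cell $I$, let $T_j(I)$ be the number of $X_{ij}$ in $I$ minus the number of $Y_{ij}$ in $I$, counted in the second blocks. Put $\Psi_j(x)=\psi(T_j(I))$ if $x\in I\in\mathcal W_j$, and $\Psi_j(x)=0$ elsewhere.

3. (Centering) Summing over the third blocks, put
$$\xi_j=\Psi_j(Z_j)-\frac1{2N}\sum_i\{\Psi_j(X_{ij})+\Psi_j(Y_{ij})\}.\tag{2.2}$$

The *modal-window classifier* $\mathcal M_{\rm win}$ chooses $\mathcal C_1$ if and only if $\sum_j\xi_j>0$.

**Remark 1.** Comparing cell counts on one part of the data and calibrating on another follows Gerber et al. (2023). Thresholding is the usual treatment of sparse signals, as in Ingster et al. (2009). The step specific to modes is the first. It need only find a relevant peak with probability bounded away from zero, because the expectation of $\xi_j$ never has the wrong sign, wherever the window falls. This is why multimodal populations need no special treatment.

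## 3. Some Tuning Issues

1. (Known separation) For peaks of order $\alpha$ and separation $\Delta$, we take $\sigma\asymp n^{-1/\gamma}$, $\tau\asymp1$, $W\asymp\sigma+\Delta$ and $h\asymp\Delta$. The clipped score is used when $n\Delta^\gamma$ is below a constant, and the thresholded score otherwise. The precise values, given in Section S3, do not depend on $s$ or $p$.

2. (Unknown separation and shape) Let $\Theta$ consist of all choices of $(\sigma,\tau,W,h,\ell)$, of either score, and of an extra parameter $\nu\le1/4$, such that the six numbers are integer powers of two in $[(np)^{-2},(np)^2]$. Define
$$S^{\pm}=\frac1{|\Theta|}\sum_{\Theta}\ \prod_{j=1}^p(1\pm\nu\xi_j).\tag{3.1}$$
The *adaptive classifier* $\mathcal M_{\rm ad}$ chooses $\mathcal C_1$ if and only if $S^+>S^-$. It has no free parameter. Averaging such products is borrowed from testing by betting; see Waudby-Smith and Ramdas (2024).

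## 4. Theoretical Properties

Fix $\alpha>0$, $0<L_1<L_2$, $L_0\ge1+L_2$ and $r_0\in(0,1]$ with $2L_1r_0^{\alpha+1}\le1$, and let $\gamma=2\alpha+1$. The restrictions on $L_0$ and $r_0$ can always be met by increasing $L_0$ and decreasing $r_0$. Throughout, $c$ and $C$ are positive constants that depend only on these five numbers and may change from line to line.

A density $f$ has a *peak* at $\delta$ if
$$L_1|x-\delta|^\alpha\le f(\delta)-f(x)\le L_2|x-\delta|^\alpha\qquad\text{for }|x-\delta|\le r_0 .$$
The peak is *dominant* if, in addition, $f(x)\le f(\delta)-L_1r_0^\alpha$ for $|x-\delta|>r_0$. Dominant peaks are those studied by Arias-Castro et al. (2022), without their compact support condition. With suitable constants, every smooth nondegenerate local maximum is a peak with $\alpha=2$, and the Laplace density has a peak with $\alpha=1$.

We use the following assumptions.

**(C1)** All marginal densities are bounded by $L_0$.

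**(C2)** Each of at least $s\ge1$ components satisfies one of the following:

- (i) both densities have dominant peaks, and these are at least $\Delta$ apart;
- (ii) one density has a peak at some $\delta$, and the other is continuous and has no local maximum on $(\delta-\Delta,\delta+\Delta)$.

**(C3)** The components are independent within each population.

**(C3′)** $\max_j\sum_k\rho_{jk}\le\rho$, where $\rho_{jk}$ is the larger, over the two populations, of the maximal correlations between components $j$ and $k$.

Alternative (ii) of (C2) covers the displacement of a local mode of a multimodal density. The remaining $p-s$ pairs of densities are subject only to (C1), and need not be equal. Assumption (C3) implies (C3′) with $\rho=1$.

### 4.1 Consistency and rate of the unimodal classifier

For consistency, a qualitative condition can replace the peak condition.

**(C4)** There are points $\delta_{rj}$ such that the functions $f_{rj}(\delta_{rj}+\cdot)$ are equicontinuous at zero and, for every $\epsilon>0$,
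$$\eta(\epsilon):=\inf_{p,r,j}\Big\{f_{rj}(\delta_{rj})-\sup_{|u|\ge\epsilon}f_{rj}(\delta_{rj}+u)\Big\}>0.$$

Let $a_{jk}$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over both populations and all events $A$ and $B$ determined by components $j$ and $k$, respectively.

**Theorem 1.** *(The unimodal classifier) Assume (C1).*

*(a) Assume (C4), and that $|\delta_{1j}-\delta_{2j}|\ge\epsilon_0$ for at least $\epsilon_0p$ components, with $\epsilon_0>0$ fixed. If $n,p\to\infty$, $\sigma\to0$, $n\sigma/\log n\to\infty$ and*
$$\sum_{j,k=1}^p\min(a_{jk},\sigma)=o(p^2\sigma^2),\tag{4.1}$$
*then $R(\mathcal M_{\rm uni})\to0$.*

*(b) Assume that every $f_{rj}$ has a dominant peak at $\delta_{rj}$, and define $D$ by $D^\alpha=p^{-1}\sum_j(|\delta_{1j}-\delta_{2j}|\wedge r_0)^\alpha$. If $n^{-1/\gamma}\le\sigma\le cD$, then*
$$R(\mathcal M_{\rm uni})\le2\exp(-cp\sigma D^{2\alpha})\ \text{ under (C3)},\qquad R(\mathcal M_{\rm uni})\le \frac{C\rho}{p\sigma D^{2\alpha}}\ \text{ under (C3′)}.$$

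Relative to Theorem 3 of Xiong et al. (2025), part (a) removes the location shift, the moment condition (A5), condition (A6) and the upper bound on the modal differences. It asks instead that boundedness and continuity at the mode be uniform, and it ties the bandwidth to the dimension through (4.1). Under their mixing condition (A8) we have $\sum a_{jk}=o(p^2)$, so (4.1) holds if $\sigma$ decreases slowly enough. Under independence, (4.1) means $p\sigma\to\infty$. Example 1 shows that it cannot be omitted.

### 4.2 The optimal rate of convergence

Define
$$\mathcal E_n(\Delta)=\min\Big\{s\Delta^\gamma,\ \frac{s^2}{p}\,n^{1+1/\gamma}\Delta^{2\gamma+1}\exp(n\Delta^\gamma)\Big\}.\tag{4.2}$$
The next two theorems are our main results.

**Theorem 2.** *(Upper bound) Assume (C1) and (C2), with $3\le n\le m$ and $0<\Delta\le r_0$. Let $\mathcal M_{\rm win}$ be tuned as in Section S3.*

*(a) Under (C3), $R(\mathcal M_{\rm win})\le2\exp\{-\mathcal E_n(c\Delta)\}$.*

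*(b) Under (C3′), $R(\mathcal M_{\rm win})\le2\rho/\mathcal E_n(c\Delta)$.*

*(c) Under (C3), $R(\mathcal M_{\rm ad})\le C\log^3(np)\exp\{-\mathcal E_n(c\Delta)\}$.*

Let $R^*$ be the infimum, over all classifiers, of the supremum of the risk over all pairs of populations satisfying (C1)–(C3).

**Theorem 3.** *(Lower bound) There is a constant $\Delta_0\in(0,r_0]$ such that, for $0<\Delta\le\Delta_0$, $1\le s\le p$ and $n\le m$,*
$$R^*\ge\tfrac14\exp\{-\mathcal E_m(C\Delta)\}.$$
*Moreover, $R^*\to1$ along any such sequence with $\mathcal E_m(C\Delta)\to0$. Both statements remain true if all marginals must be continuous and unimodal with a dominant peak, and only alternative (i) of (C2) is allowed.*

If $m\le K_0n$, then $\mathcal E_m(\Delta)\le\mathcal E_n(K_0^{1/\gamma}\Delta)$. For $3\le n\le m\le K_0n$ and $\Delta\le\Delta_0$ we therefore have
$$\tfrac14\exp\{-\mathcal E_n(CK_0^{1/\gamma}\Delta)\}\le R^*\le2\exp\{-\mathcal E_n(c\Delta)\}.$$

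**Corollary 1.** *(Separation boundary) Let*
$$\Delta^*=s^{-1/\gamma}+n^{-1/\gamma}\phi(np/s^2),\qquad \phi(x)=\begin{cases}x^{1/(2\gamma+1)},&x\le1,\\ (\log ex)^{1/\gamma},&x>1.\end{cases}$$
*Consider any sequence of problems with $3\le n\le m=O(n)$ and $\Delta\le\Delta_0$. If $\Delta/\Delta^*\to\infty$, then $R(\mathcal M_{\rm win})\to0$ uniformly under (C1), (C2) and (C3′) with fixed $\rho$. If $\Delta/\Delta^*\to0$, then $R^*\to1$.*

For quadratic peaks and $p\ge n$ the boundary is
$$\Delta^*\asymp\begin{cases}s^{-1/5}+\{n^{-1}\log(enp/s^2)\}^{1/5},&s<\sqrt{np},\\[2pt] n^{-1/5}(np/s^2)^{1/11},&s\ge\sqrt{np}.\end{cases}$$

**Remark 2.** The exponent can be read as follows. In the least favorable case, moving a peak by $\Delta$ produces a squared Hellinger distance of order $\Delta^\gamma$, which gives the first term of (4.2). Inserting this value for the squared shift in the dense location problem of Hall and Pham (2010) would suggest $s^2n\Delta^{2\gamma}/p$ as the second term when $n\Delta^\gamma\le1$. The true term is smaller by the factor $n^{1/\gamma}\Delta$. This factor is the reciprocal of the number of cells of length $\Delta$ in which the peak may lie, given the training data.

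**Remark 3.** Suppose that (C1) and (C3) hold, all marginals have dominant peaks, and $s\asymp p$ pairs of them are at least $\Delta\le\Delta_0$ apart. If $n\Delta^\gamma$ exceeds a sufficiently large constant, Theorem 1(b) applies with $\sigma$ a small multiple of $\Delta$ and gives an exponent of order at least $p\Delta^\gamma$. By Theorem 3 this order cannot be improved over the class. Thus the unimodal classifier itself is rate-optimal when the signal is dense and the modes can be resolved.

## 5. Two Examples

**Example 1.** (Condition (4.1) is needed) Let the components be independent, $N(0,1)$ in $\mathcal C_1$ and $N(1,1)$ in $\mathcal C_2$. Take $m=n=p^{10}$ and $\sigma=n^{-1/5}=p^{-2}$. All assumptions of Theorem 1(a) hold except (4.1).

Let $A_{rj}=\{|Z_j-\hat\delta_{rj}|\le1/p\}$. The mode estimates are consistent by Lemma 1(b) below, so
$$pP_1(A_{1j})\to2\varphi(0),\qquad pP_1(A_{2j})\to2\varphi(1),\qquad pP_1(A_{1j}\cap A_{2j})\to0.$$
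Hence the event that some $A_{2j}$ and no $A_{1j}$ occurs has limiting probability $e^{-2\varphi(0)}(1-e^{-2\varphi(1)})>0$. On this event the subtracted terms of (2.1) total at least $\varphi(p)$. The positive terms, each restricted to $A_{1j}^c$, have total expectation at most $p\sigma\int_p^\infty\varphi\le\varphi(p)/p^2$. Markov's inequality gives $\liminf R(\mathcal M_{\rm uni})>0$.

**Example 2.** (The unimodal classifier is not optimal in general) Fix $m\ge n\ge3$. Let the components be independent, $N(0,1)$ in $\mathcal C_1$ and $N(\Delta,v^2)$ in $\mathcal C_2$, where $\Delta,v>0$ are fixed and $n(\Delta^2+v^2)<\log(1+1/m)$. By Theorem 2, the risks of $\mathcal M_{\rm win}$ and $\mathcal M_{\rm ad}$ decrease exponentially in $p$. We show that, for every fixed $\sigma>0$, the unimodal classifier misclassifies $\mathcal C_1$ with probability tending to one.

Put $u=1+\sigma^2$. Each summand of (2.1) has $P_1$-mean $\sigma E\{\varphi_{\sqrt u}(\hat\delta_{1j})-\varphi_{\sqrt u}(\hat\delta_{2j})\}$. By translation equivariance, $\hat\delta_{1j}$ is the sample mean plus an independent function of the residuals. Therefore
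$$E\varphi_{\sqrt u}(\hat\delta_{1j})\le\{2\pi(u+1/m)\}^{-1/2}.$$
Since $\hat\delta_{2j}$ lies in the range of its sample, $E\hat\delta_{2j}^2\le n(\Delta^2+v^2)<u\log\{1+1/(mu)\}$. By Jensen's inequality,
$$E\varphi_{\sqrt u}(\hat\delta_{2j})\ge(2\pi u)^{-1/2}\exp\{-E\hat\delta_{2j}^2/(2u)\}>\{2\pi(u+1/m)\}^{-1/2}.$$
The mean is negative, and the law of large numbers completes the argument.

## 6. Concluding Remarks and Discussion

1. For populations separated by regular peaks, with independent components and comparable sample sizes, the question of Xiong et al. (2025) has a positive answer. A mode-based classifier attains the optimal rate at every sparsity level.

2. Optimality refers to the class (C1)–(C3). The lower bound is not asserted for smaller classes, such as exact location shifts or densities with extra smoothness. Densities that jump at the mode do not satisfy the peak condition.

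3. We have not determined sharp constants, the exponent when $m/n\to\infty$, or whether adaptation must cost a logarithmic prefactor. The variant of Xiong et al. (2025) with an empirically chosen bandwidth ratio is not analyzed here.

## Supplementary Materials

We often use that $\mathcal E_n(t\Delta)\le t\,\mathcal E_n(\Delta)$ for $t\le1$, with the reverse inequality for $t\ge1$. It allows constant factors to be moved inside the argument of $\mathcal E_n$.

### S1. Two lemmas

Let $U_1,\ldots,U_N$ be independent with density $f\le L_0$. Write $\hat f=N^{-1}\sum_i\varphi_\sigma(\cdot-U_i)$, $\bar f=f*\varphi_\sigma$ and $\zeta=\hat f-\bar f$.

If $f$ has a peak at $\delta$, put $\omega(x)=(|x-\delta|\wedge r_0)^\alpha$. Then $\omega(x+u)\le2^\alpha\{\omega(x)+|u|^\alpha\}$, and for all $y$,
$$L_1\omega(y)-(L_0+L_1)1\{|y-\delta|>r_0\}\le f(\delta)-f(y)\le C\omega(y).$$
The indicator is unnecessary for a dominant peak. Substitute $y=x+\sigma G$ with $G$ standard normal, and note that $\omega(y)\ge\omega(x)$ with probability at least $1/2$. Since $P(\sigma|G|>r_0/2)\le C\sigma^\alpha$, we obtain
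$$\tfrac12L_1\omega(x)-C\sigma^\alpha\le f(\delta)-\bar f(x)\le C\{\omega(x)+\sigma^\alpha\}.\tag{S.1}$$
This holds for $|x-\delta|\le r_0/2$, and for all $x$ if the peak is dominant.

The rates in the next lemma are classical. We include a proof because we need moment bounds that are uniform over densities with arbitrary tails.

**Lemma 1.** *(a) If $N\sigma\ge\log N\ge2$, then $E\|\zeta\|_\infty\le C\{\log N/(N\sigma)\}^{1/2}$.*

*(b) Suppose that $f$ has a peak at $\delta$ and $\sigma\ge N^{-1/\gamma}$. There is a random variable $\Xi\ge0$ with $E\Xi\le C$ such that $\omega(x)\le\Xi\sigma^\alpha$ whenever $\hat f(x)\ge\hat f(\delta)$ and $|x-\delta|\le r_0/2$. For a dominant peak the last restriction can be dropped.*

*Proof.* We use Rosenthal's inequality in the form of Pinelis (1994): for independent centered variables $V_i$, $q\ge2$ and an absolute constant $C$,
$$E\Big|\sum V_i\Big|^q\le C^q\Big\{\Big(q\sum EV_i^2\Big)^{q/2}+q^q\sum E|V_i|^q\Big\}.$$
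Let $g=f*\varphi_{2\sigma}$, a density bounded by $L_0$. Both $\varphi(u)$ and $|\varphi'(u)|$ are at most $\varphi(u/2)\le1$. Evaluated at $(x-U_i)/\sigma$, they therefore have all absolute moments of order at least one bounded by $2\sigma g(x)$. It follows that
$$E|\zeta(x)|^q+E|\sigma\zeta'(x)|^q\le C^qb_q\,g(x),\qquad b_q=\Big(\frac q{N\sigma}\Big)^{q/2}+N\sigma\Big(\frac q{N\sigma}\Big)^q.$$
Partition the line into intervals $J$ of length $\sigma$. Since $\sup_J|\zeta|\le\sigma^{-1}\int_J(|\zeta|+\sigma|\zeta'|)$, Jensen's inequality gives
$$E\sup_J|\zeta|^q\le C^qb_q\,\sigma^{-1}\int_Jg.\tag{S.2}$$

For (a), take $q=\log N$, sum (S.2) over $J$, and use $b_q/\sigma\le2N\{q/(N\sigma)\}^{q/2}$.

For (b), we may assume $\sigma\le r_0$, since otherwise $\Xi=1$ will do. Take $q=\max(2,4/\alpha)$. As $N\sigma\ge\sigma^{-2\alpha}\ge1$, we have $b_q\le C\sigma^{\alpha q}$. Let $v=\omega+\sigma^\alpha$, which varies by at most a constant factor on each $J$, and let $\Xi_0=\sup|\zeta|/(\sigma^\alpha v)^{1/2}$. By (S.2),
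$$E\Xi_0^q\le\frac C\sigma\int g\Big(\frac{\sigma^\alpha}v\Big)^{q/2}\le CL_0\int\frac{du}{(1+|u|^\alpha)^{q/2}}+\frac C\sigma\Big(\frac\sigma{r_0}\Big)^{\alpha q/2}\le C.$$
Here the integral was split at $|x-\delta|=r_0$, and we used $\alpha q/2\ge2$.

For $x$ as in the statement, $\bar f(\delta)-\bar f(x)\le|\zeta(x)|+|\zeta(\delta)|$. By (S.1),
$$v(x)\le C\sigma^\alpha+C\Xi_0\{\sigma^\alpha v(x)\}^{1/2}.$$
Hence $v(x)\le C(1+\Xi_0^2)\sigma^\alpha$, and we take $\Xi=C(1+\Xi_0^2)$. ∎

**Lemma 2.** *Let $\xi_j\in[-2,2]$ depend only on the $j$th components of the training vectors and of $Z$. Suppose that $\mu=\sum E\xi_j>0$ and $V\ge\max(\mu,\sum E\xi_j^2)$. Then $P(\sum\xi_j\le0)$ is at most $\exp\{-\mu^2/(5V)\}$ under (C3), and at most $\rho V/\mu^2$ under (C3′).*

*Proof.* Under (C3), Bernstein's inequality gives the bound $\exp\{-\mu^2/(2V+8\mu/3)\}$.

For independent pairs $(A_i,B_i)$, the maximal correlation between the vectors $(A_i)$ and $(B_i)$ equals the largest maximal correlation of a single pair (Witsenhausen, 1975). Applied to the $m+n+1$ independent observations, this gives
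$$\operatorname{Var}\Big(\sum\xi_j\Big)\le\sum_{j,k}\rho_{jk}(E\xi_j^2\,E\xi_k^2)^{1/2}\le\rho V.$$
Chebyshev's inequality finishes the proof. ∎

### S2. Proof of Theorem 1

In this section $\xi_j$ is the $j$th summand of (2.1). By symmetry it suffices to bound $P_1(\sum\xi_j\le0)$. Given the training data, $\xi_j$ has mean $\sigma\{\bar f_{1j}(\hat\delta_{1j})-\bar f_{1j}(\hat\delta_{2j})\}$, and its first two absolute moments are at most $2L_0\sigma$.

(a) Let $G_{rj}=f_{rj}(\delta_{rj})-\bar f_{rj}(\hat\delta_{rj})\ge0$. Because $\hat\delta_{rj}$ maximizes $\hat f_{rj}$,
$$G_{rj}\le f_{rj}(\delta_{rj})-\bar f_{rj}(\delta_{rj})+2\|\hat f_{rj}-\bar f_{rj}\|_\infty .$$
Equicontinuity, (C1) and Lemma 1(a) show that $\max_{r,j}EG_{rj}\to0$.

Put $\eta_0=\eta(\epsilon_0/2)/2$. The symmetry of the kernel gives $\bar f_{rj}(x)\le f_{rj}(\delta_{rj})-\eta_0$ for $|x-\delta_{rj}|\ge\epsilon_0/2$. Hence $P(|\hat\delta_{2j}-\delta_{2j}|\ge\epsilon_0/2)\le EG_{2j}/\eta_0\to0$ uniformly in $j$.

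By Markov's inequality, with probability tending to one, at least $\epsilon_0p/2$ components have $|\hat\delta_{2j}-\delta_{1j}|\ge\epsilon_0/2$, and $\sum_jG_{1j}\le\eta_0\epsilon_0p/4$. The conditional mean of $\sum\xi_j$ is then at least $\eta_0\epsilon_0p\sigma/4$.

Functions of $Z_j$ and $Z_k$ that are bounded by one have covariance at most $4a_{jk}$ (Ibragimov, 1962). The conditional variance is therefore at most $\sum_{j,k}\min(4a_{jk},2L_0\sigma)=o(p^2\sigma^2)$. Chebyshev's inequality proves (a).

(b) Let $\omega_{rj}$ be the function $\omega$ associated with $\delta_{rj}$. Lemma 1(b) gives $E\omega_{rj}(\hat\delta_{rj})\le C\sigma^\alpha$. The triangle inequality gives $\omega_{1j}(\hat\delta_{2j})\ge2^{-\alpha}\omega_{1j}(\delta_{2j})-\omega_{2j}(\hat\delta_{2j})$. By (S.1),
$$\sum_jE_1\xi_j\ge p\sigma(2^{-\alpha-1}L_1D^\alpha-C\sigma^\alpha)\ge cp\sigma D^\alpha$$
when $\sigma/D$ is below a small constant. Now apply Lemma 2 with $V=2L_0p\sigma$. ∎

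### S3. Proof of Theorem 2

**Step 1. Locating a peak.** Each tuning parameter will be the integer power of two in a stated range. Take
$$\sigma\in[N^{-1/\gamma},2N^{-1/\gamma}),\qquad\tau\in(r_0/8,r_0/4].$$
Suppose that $f_{rj}$ has a peak at $\delta$. Then $f_{rj}(x)\ge L_1r_0^\alpha-L_2|x-\delta|^\alpha$ for $|x-\delta|\le r_0$. The center of the search interval is therefore within $\tau$ of $\delta$ with probability at least $2c_1$, for a constant $c_1>0$.

On that event the search interval contains $\delta$ and lies within $r_0/2$ of it. By Lemma 1(b) and Markov's inequality, there is a constant $C_1\ge1$ such that
$$P(|\tilde\delta_{rj}-\delta|\le C_1\sigma)\ge2c_1-P(\Xi>C_1^\alpha)\ge c_1.\tag{S.3}$$
With $\kappa=\frac14\{L_1/(2L_2)\}^{1/\alpha}$, take
$$W\in[C_1\sigma+\Delta,\ 2C_1\sigma+2\Delta),\qquad h\in(\kappa\Delta/2,\kappa\Delta].$$
Put
$$\epsilon=\tfrac14L_1(\Delta/4)^\alpha h,\qquad\Lambda=N\epsilon^2/(L_0h).$$
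Note that $\epsilon\le L_0h$, $\Lambda\asymp n\Delta^\gamma$ and $|\mathcal W_j|\le4(W+h)/h$.

**Step 2. An informative cell.** Let $d_j(I)=\int_I(f_{1j}-f_{2j})$. We claim that each component described in (C2) has a cell $I_j$ with
$$|d_j(I_j)|\ge\epsilon,\qquad P(I_j\in\mathcal W_j)\ge c_1.\tag{S.4}$$
Let $f$ be the density with a peak at $\delta$, let $g$ be the other density, and let $I_0$ be the cell containing $\delta$. On $I_0$ we have $f\ge f(\delta)-\frac12L_1(\Delta/4)^\alpha$. Thus
$$\int_{I_0}f-\int_If\ge2\epsilon\tag{S.5}$$
for any cell $I$ at distance at least $\Delta/4$ from $\delta$, provided that the peak is dominant or $I\subset[\delta-r_0,\delta+r_0]$.

In case (i), let $I$ be the cell containing the dominant peak of $g$. Then (S.5) holds, and the same inequality for $g$ gives $\int_Ig\ge\int_{I_0}g$.

In case (ii), let $I_\pm$ be the cells containing $\delta\pm\Delta/2$. Both satisfy (S.5). For $x\in I_-$, $y\in I_0$ and $z\in I_+$ we have $g(y)\le\max\{g(x),g(z)\}$, since otherwise $g$ would have a local maximum in $(x,z)$. Hence $\sup_{I_0}g\le\max(\inf_{I_-}g,\inf_{I_+}g)$. So $\int_Ig\ge\int_{I_0}g$ for one of the cells $I=I_\pm$.

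In both cases $\int_{I_0}(f-g)-\int_I(f-g)\ge2\epsilon$, so one of $I_0$ and $I$ has $|d_j|\ge\epsilon$. That cell lies within $\Delta$ of a peak of $f$ or $g$. Now (S.3) gives (S.4).

**Step 3. Mean and variance.** The score $\psi$ is odd and nondecreasing. For independent binomial variables, $E\psi\{\mathrm{Bin}(N,q_1)-\mathrm{Bin}(N,q_2)\}$ is therefore nondecreasing in $q_1$ and vanishes at $q_1=q_2$. Consequently $d_j(I)E\psi(T_j(I))\ge0$ for every $j$ and $I$. Define
$$\mu=\frac12\sum_{j,I}P(I\in\mathcal W_j)\,d_j(I)\,E\psi(T_j(I)),\qquad V=4L_0h\sum_{j,I}P(I\in\mathcal W_j)\,E|\psi(T_j(I))|.$$
The blocks are independent, so the variables (2.2) satisfy $\sum E_1\xi_j=\mu=-\sum E_2\xi_j$. Each cell has probability at most $L_0h$, and $|\psi|\le1$. Hence $\mu\le V$ and, by convexity, $\sum E_r\xi_j^2\le V$ for $r=1,2$.

By Lemma 2, parts (a) and (b) follow once we prove
$$\mu^2/V\ge\mathcal E_n(c\Delta).\tag{S.6}$$

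**Step 4. Proof of (S.6) when $\Lambda\le600$.** Use the clipped score with $\ell\in[\ell_0,2\ell_0)$, where $\ell_0=2\{(NL_0h)^{1/2}+N\epsilon+1\}$. Since $N\epsilon=(\Lambda NL_0h)^{1/2}$, we have $\ell^2\le C(1+Nh)$. The following estimate is a binomial counterpart of Proposition 4 of Gerber et al. (2023).

Let the two probabilities of the cell $I_j$ be $q_2$ and $q_1\ge q_2+\epsilon$. For $q\in[q_2,q_2+\epsilon]$,
$$\frac{d}{dq}E\psi\{\mathrm{Bin}(N,q)-\mathrm{Bin}(N,q_2)\}=NE\{\psi(G+1)-\psi(G)\}\ge\frac N\ell P(|G|<\ell),$$
where $G=\mathrm{Bin}(N-1,q)-\mathrm{Bin}(N,q_2)$. Since
$$EG^2\le2NL_0h+(N\epsilon+1)^2\le\ell^2/2,$$
the derivative is at least $N/(2\ell)$. Hence $|E\psi(T_j(I_j))|\ge N\epsilon/(2\ell)$, and (S.4) yields $\mu\ge c_1sN\epsilon^2/(4\ell)$.

Next, $E|\psi(T_j(I))|\le P\{T_j(I)\ne0\}\le\min(1,2NL_0h)$. Also $\Lambda\le600$ implies $W+h\le CN^{-1/\gamma}$. Therefore $V\le CpN^{-1/\gamma}\min(1,Nh)$. Using $(1+Nh)\min(1,Nh)\le2Nh$, we obtain
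$$\frac{\mu^2}V\ge\frac{cs^2N^{1+1/\gamma}\epsilon^4}{ph}\ge\frac{cs^2}p\,n^{1+1/\gamma}\Delta^{2\gamma+1}.$$
As $n\Delta^\gamma\le C$, this gives (S.6).

**Step 5. Proof of (S.6) when $\Lambda>600$.** Here $N\epsilon\ge\Lambda>600$ and $W\le Ch$, so $|\mathcal W_j|\le C$. Use the thresholded score with $\ell\in(N\epsilon/4,N\epsilon/2]$.

Fix a cell and omit the indices. The variable $T-Nd$ is a sum of $N$ independent centered terms, each bounded by $2$ and with variance at most $2L_0h$. Bernstein's inequality and $\epsilon\le L_0h$ give, for either sign,
$$P\{\pm(T-Nd)\ge N\epsilon/8\}\le\beta:=e^{-\Lambda/300}<1/4.$$
This has three consequences.

- If $|d|\ge\epsilon$, then $|E\psi(T)|\ge1-2\beta\ge1/2$. By (S.4), $\mu\ge c_1s\epsilon/4$.
- If $|d|\le\epsilon/8$, then $E|\psi(T)|\le2\beta$.
- If $|d|>\epsilon/8$, then $d\,\psi(T)<0$ with probability at most $\beta$. Hence $E|\psi(T)|\le|E\psi(T)|+2\beta$.

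Thus every cell satisfies $E|\psi(T)|\le8\epsilon^{-1}d\,E\psi(T)+2\beta$. Summation gives $V\le Ch(\mu/\epsilon+p\beta)$, and so
$$\frac V{\mu^2}\le\frac{Ch}{s\epsilon^2}\Big(1+\frac{p\beta}s\Big),\qquad \frac{\mu^2}V\ge cs\Delta^\gamma\min\Big\{1,\frac sp\,e^{\Lambda/300}\Big\}.$$
Since $e^{\Lambda/300}\ge c(n\Delta^\gamma)^{1+1/\gamma}\exp(cn\Delta^\gamma)$, (S.6) follows. This proves (a) and (b).

**Step 6. The adaptive classifier.** Take $c\le1$ in (S.6). We may assume that $\mathcal E_n(c\Delta)\ge1$ and that $np$ exceeds a large constant. Otherwise the exponent is bounded, and (c) holds for a large enough $C$.

Then $\Delta\ge1/p$, and $\mu/V\ge1/\mu\ge1/(2p)$. Also $\ell\le Cn$. So the parameters chosen above, together with the power of two $\nu\in(\mu/(8V),\mu/(4V)]$, form an element of $\Theta$.

For every element of $\Theta$, the argument of Step 3 gives $E_1\xi_j\ge0$, and all factors in (3.1) lie in $[1/2,3/2]$. By (C3), $E_1S^-\le1$. For the chosen element, use $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$ to obtain
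$$E_1\frac1{S^+}\le|\Theta|\prod_jE_1\frac1{1+\nu\xi_j}\le|\Theta|\,e^{-\nu\mu+2\nu^2V}\le|\Theta|\,e^{-\mu^2/(16V)}.$$
By the Cauchy–Schwarz inequality,
$$P_1(S^+\le S^-)\le E_1(S^-/S^+)^{1/2}\le|\Theta|^{1/2}e^{-\mu^2/(32V)}.$$
The error under $P_2$ is bounded in the same way. Since $|\Theta|\le C\log^6(np)$, part (c) follows from (S.6). ∎

### S4. Proof of Theorem 3

We compare two mixtures, as is customary in minimax testing (Ingster and Suslina, 2003). The prior has two scales. The common position of the two peaks is random on the scale $m^{-1/\gamma}$, and one peak is then moved by $\Delta$.

**Step 1. Densities obtained by sliding level sets.** Put $L=(L_1+L_2)/2$. Fix $\eta\in(0,1)$ with $L_1\le L(1+\eta)^{-\alpha}$ and $L(1-\eta)^{-\alpha}\le L_2$. Choose $A$ so that $(A-L|x|^\alpha)_+$ integrates to one. Integration over $[0,1]$ shows that $A\le1+L\le L_0$. Also $A\ge L_1r_0^\alpha$, since otherwise the integral would be less than $2L_1r_0^{\alpha+1}\le1$.

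For an $\eta$-Lipschitz function $\theta:[0,\infty)\to\mathbb R$, let $\varrho_\theta(x)$ be the unique $u\ge0$ with $u=|x-\theta(u)|$. Define $f_\theta=(A-L\varrho_\theta^\alpha)_+$. The function $\varrho_\theta$ is Lipschitz, and
$$\{\varrho_\theta\le u\}=[\theta(u)-u,\ \theta(u)+u].$$
These intervals have length $2u$, so $f_\theta$ is a continuous unimodal density. Moreover,
$$(1-\eta)\varrho_\theta(x)\le|x-\theta(0)|\le(1+\eta)\varrho_\theta(x),$$
so $f_\theta$ has a dominant peak at $\theta(0)$. The description of the level sets also gives the following property.

(P) If $\theta=\theta'$ on $[u,\infty)$, then $f_\theta=f_{\theta'}$ outside $[\theta(u)-u,\theta(u)+u]$, and on that interval both take values in $[A-Lu^\alpha,A]$.

Let
$$w_0=\{A/(2L)\}^{1/\alpha},\qquad b=2\Delta/\eta,\qquad w=\max(2b,\ w_0m^{-1/\gamma}).$$
We require $\Delta_0\le\eta w_0/4$, so that $w\le w_0$. Let $\mathcal T=\{0,5b,10b,\ldots\}\cap[0,\eta w/2]$. Its size $B$ satisfies $B\ge\eta w/(10b)\ge cm^{-1/\gamma}/\Delta$.

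For $t\in\mathcal T$ and $i=0,1$, let $f_t^i$ be the density $f_\theta$ with
$$\theta(u)=t(1-u/w)_++i\Delta(1-u/b)_+ .$$
This function is $\eta$-Lipschitz, and the peak of $f_t^i$ is at $t+i\Delta$.

By (P), all $2B$ densities agree outside $[-w,w]$. On that interval they take values in $[A-Lw^\alpha,A]\subset[A/2,A]$. Integrals of ratios below are over their common positivity set. Any $f,g$ in their convex hull satisfy
$$\int(f-g)^2/g\le\chi:=4L^2w^\gamma/A,\qquad\text{where }m\chi\le C(1+m\Delta^\gamma).\tag{S.7}$$
Again by (P), $d_t=f_t^1-f_t^0$ vanishes outside the interval of radius $b$ around $t(1-b/w)$, and $\int d_t^2\le2L^2b^\gamma\le C\Delta^\gamma$. The centers of these intervals are at least $5b/2$ apart, so the $d_t$ have disjoint supports.

**Step 2. The prior.** Give both training samples size $m$, which can only reduce $R^*$. Let $K\ge8$ and $\pi=\min(1,Ks/p)$. Independently for each component, draw $t$ uniformly from $\mathcal T$. Let the pair of marginals $(g_1,g_2)$ be $(f_t^0,f_t^0)$, $(f_t^1,f_t^0)$ or $(f_t^0,f_t^1)$, with probabilities $1-\pi$, $\pi/2$ and $\pi/2$.

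The number of separated components is $\mathrm{Bin}(p,\pi)$. It is less than $s$ with probability at most $e^{-3Ks/8}$, by Chernoff's bound if $\pi<1$ and trivially if $\pi=1$.

When $Z$ comes from $\mathcal C_r$, the data in one component have density
$$q_r(\mathbf x,\mathbf y,z)=E\{g_1^{\otimes m}(\mathbf x)\,g_2^{\otimes m}(\mathbf y)\,g_r(z)\},$$
where $E$ refers to the prior. Let $H^2=\int(\sqrt{q_1}-\sqrt{q_2})^2$. The prior average of the risk of any classifier is at least $\int\min(q_1^{\otimes p},q_2^{\otimes p})$. Since risks are at most two, Le Cam's inequality gives
$$R^*\ge1-\{1-(1-H^2/2)^{2p}\}^{1/2}-2e^{-3Ks/8}.\tag{S.8}$$

**Step 3. Two bounds on $H^2$.** Joint convexity of the squared Hellinger distance gives
$$H^2\le\pi\max_t\int d_t^2/f_t^0\le C\pi\Delta^\gamma.\tag{S.9}$$

For the second bound, put $f_t^v=f_t^0+vd_t$ and $F_t^v=(f_t^v)^{\otimes m}$ for $v\in[0,1]$. Then
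$$q_1-q_2=\frac\pi{2B}\sum_tG_t(\mathbf x,\mathbf y)\,d_t(z),\qquad G_t=(F_t^1-F_t^0)\otimes F_t^0-F_t^0\otimes(F_t^1-F_t^0).$$
For $|z|\le w$ we have $q_1+q_2\ge A\,E(g_1^{\otimes m}\otimes g_2^{\otimes m})$. The disjoint supports of the $d_t$, and Jensen's inequality for the reciprocal, now give
$$H^2\le\int\frac{(q_1-q_2)^2}{q_1+q_2}\le\frac{\pi^2}{4AB^2}\sum_t\Big(\int d_t^2\Big)\,E\int\frac{G_t^2}{g_1^{\otimes m}\otimes g_2^{\otimes m}}.\tag{S.10}$$

Fix one of the $2B$ densities $g$, and use the inner product of $L^2(1/g)$ and its tensor powers. By (S.7), $\|f_t^v\|^2\le1+\chi$, so $\|F_t^0\|^2\le e^{m\chi}$. Since $\int d_t=0$,
$$\langle d_t,f_t^v\rangle^2=\langle d_t,f_t^v-g\rangle^2\le\chi\|d_t\|^2 .$$
Consequently,
$$\|\partial_vF_t^v\|^2=m\|d_t\|^2\|f_t^v\|^{2m-2}+m(m-1)\langle d_t,f_t^v\rangle^2\|f_t^v\|^{2m-4}\le m\|d_t\|^2e^{2m\chi}.$$
Integrating over $v$ gives $\|F_t^1-F_t^0\|^2\le Cm\Delta^\gamma e^{2m\chi}$. The last integral in (S.10) is therefore at most $Cm\Delta^\gamma e^{3m\chi}$. With the bounds on $B$ and $m\chi$, we conclude that
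$$H^2\le C\pi^2m^{1+1/\gamma}\Delta^{2\gamma+1}\exp(Cm\Delta^\gamma).\tag{S.11}$$

**Step 4. Conclusion.** By (S.9), (S.11) and $\pi\le Ks/p$, there is a constant $C_2$, not depending on $K$, with
$$2pH^2\le(K/8)^2\,\mathcal E_m(C_2\Delta).$$
Take $K=8$, and choose $\Delta_0$ so small that (S.9) gives $H^2\le\pi/32$. Then $2pH^2\le s/2$. Using $1-\sqrt{1-x}\ge x/2$ and $1-H^2/2\ge e^{-H^2}$ in (S.8), we get
$$R^*\ge\tfrac12e^{-2pH^2}-2e^{-3s}\ge\tfrac14e^{-2pH^2}\ge\tfrac14\exp\{-\mathcal E_m(C_2\Delta)\}.$$
The middle step holds because $8e^{-3s}\le e^{-s/2}$ for $s\ge1$.

For general $K$, (S.8) gives $R^*\ge1-(pH^2)^{1/2}-2e^{-3K/8}$. If $\mathcal E_m(C_2\Delta)\to0$, then $\liminf R^*\ge1-2e^{-3K/8}$ for every $K$, so $R^*\to1$. All the densities used are of the restricted type named in the theorem. ∎

### S5. Proof of Corollary 1

Put $x=np/s^2$ and write $n^{1/\gamma}\Delta=t\phi(x)$. The second term in (4.2) equals
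$$t^{2\gamma+1}\exp\{t^\gamma\phi(x)^\gamma\}\quad\text{if }x\le1,\qquad t^{2\gamma+1}(\log ex)^{2+1/\gamma}(ex)^{t^\gamma}/x\quad\text{if }x>1.$$
In both cases it is at least $t^{2\gamma+1}$ for $t\ge1$, and at most $Ct^{2\gamma+1}$ for $t\le1/2$. The first term is $(s^{1/\gamma}\Delta)^\gamma$, and $\Delta/\Delta^*$ is within a factor two of $\min(s^{1/\gamma}\Delta,t)$.

Hence, for every fixed $a>0$, $\mathcal E_n(a\Delta)$ tends to infinity if $\Delta/\Delta^*\to\infty$, and to zero if $\Delta/\Delta^*\to0$. Since $m=O(n)$, Theorems 2(b) and 3 give the two assertions. ∎

## References

Arias-Castro, E., W. Qiao, and L. Zheng (2022). Estimation of the global mode of a density: Minimaxity, adaptation, and computational complexity. *Electronic Journal of Statistics 16*. arXiv:2104.07870.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. *The Annals of Statistics 19*(2), 633–667.

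Gerber, P. R., Y. Han, and Y. Polyanskiy (2023). Minimax optimal testing by classification. arXiv:2306.11085.

Hall, P. and T. Pham (2010). Optimal properties of centroid-based classifiers for very high-dimensional data. *The Annals of Statistics 38*(2), 1071–1093.

Hall, P., D. M. Titterington, and J.-H. Xue (2009). Median-based classifiers for high-dimensional data. *Journal of the American Statistical Association 104*(488), 1597–1608.

Hennig, C. and C. Viroli (2016). Quantile-based classifiers. *Biometrika 103*(2), 435–446.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory of Probability and Its Applications 7*(4), 349–382.

Ingster, Y. I., C. Pouet, and A. B. Tsybakov (2009). Sparse classification boundaries. arXiv:0903.4807.

Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability 22*(4), 1679–1706.

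Ray Choudhury, J., A. Saha, S. Roy, and S. Dutta (2023). Robust classification of high-dimensional data using data-adaptive energy distance. arXiv:2306.13985.

Roy, S., S. Sarkar, S. Dutta, and A. K. Ghosh (2022). On generalizations of some distance based classifiers for HDLSS data. *Journal of Machine Learning Research 23*. arXiv:1902.03295.

Waudby-Smith, I. and A. Ramdas (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society: Series B 86*(1), 1–27.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics 28*(1), 100–113.

Xiong, W., W. K. Härdle, J. Wang, K. Yu, and M. Tian (2025). Mode-based classifier: A robust and flexible discriminant analysis for high-dimensional data. *Statistica Sinica 35*(3), 1391–1422. Numbering follows the accepted manuscript SS-2023-0014.
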